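\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Rey}{\mathit{Re}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\DD}{\mathbb D}
\newcommand{\FF}{\mathbb F}
\newcommand{\GG}{\mathbb G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\fa}{\mathfrak a}
\newcommand{\sn}{\mathsf n}
\newcommand{\Au}{A_{\rm u}}
\newcommand{\he}{\hat\eta}
\allowdisplaybreaks

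\title{Local Stabilization of the Nonlinear Two-Fluid Channel\\
at Every Rate and Every Interface Position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two immiscible viscous fluids in a periodic two-dimensional channel, with positive surface tension and fixed mean flux, actuated by the two velocity components of one wall. Krstic stabilized the linearization about the layered Poiseuille flow under a bound on the interface position, at rates below a limit set by the mean flow. We stabilize the nonlinear free-boundary problem, for perturbations that are small in a strong norm, with neither restriction. Below the mean-flow limit, and outside an at most discrete set of Reynolds numbers, the feedback is static, linear, and of finite rank. In the remaining cases we add a periodically sampled term, which reaches the uncontrollable modes of the linearization through two quadratic effects: the Reynolds stress at the actuated wall and the Burgers term in the motion of the interface. The decay estimate then contains the square root of finitely many coordinates of the initial state. When an uncontrollable mode is slower than the requested rate, no wall input achieves a better exponent.
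\end{abstract}

\section{Introduction}

\subsection{Problem}

A difference of viscosity between two layers of a pressure-driven flow can make their interface unstable, however slow the flow is \cite{Yih67}. We want to flatten the interface from the upper wall, at a rate chosen in advance. The plant is the Navier--Stokes system on two moving domains. Its linearization can have modes that the wall does not reach, and we ask whether they limit the plant itself.

\subsection{Literature}

The closest result is Theorem 1 of Krstic \cite{Kr26}, obtained with the Fredholm backstepping design of \cite{Kr26b}. It concerns the linearized system with surface tension and has two further hypotheses:
\begin{equation}\label{eq:old}
d\le\frac1{1+\sqrt{\mu_2/\mu_1}},\qquad q<q_{\rm mean}.
\end{equation}
Here $d$ is the height of the interface, $\mu_j$ are the viscosities, $q$ is the requested rate, and $-q_{\rm mean}$ is the slowest uncontrollable eigenvalue of the streamwise mean. That paper shows that $q_{\rm mean}$ can be arbitrarily small, asks whether the bound on $d$ is needed, and examines the nonlinear plant by simulation. Its sequel \cite{KM26} obtains every rate for a linearized diffuse-interface model with equal viscosities and four inputs.

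For nonlinear problems with moving boundaries, Court \cite{Cou22} stabilizes a bubble in inertialess Stokes flow by a force acting on the interface, and Raymond \cite{Ray10} stabilizes a fluid coupled to a beam. In both, the linearization is stabilizable. The Laplace transform approach to viscous free surfaces that we follow is due to Beale \cite{Bea84}; for two fluids see Pr\"uss and Simonett \cite{PS10}. The reduction of parabolic stabilization to a finite-dimensional Hautus test is classical; see \cite{BT14}.

Reaching uncontrollable directions through higher-order terms is the power series method of Coron and Cr\'epeau \cite{CC04}. Chowdhury and Ervedoza \cite{CE19} applied it to a single fluid at rest in a channel, where open-loop normal controls and the convective term give any decay rate for the mean flow. Our use of the Reynolds stress follows their idea. Coron, Rivas, and Xiang \cite{CRX17} turned second-order controllability into a time-periodic feedback for the Korteweg--de Vries equation. Our square-root law is modelled on theirs.

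\subsection{This Paper}

We keep the plant and the two inputs of \cite{Kr26} and, as there, actuate finitely many wavenumbers. A static feedback on the low wavenumbers assigns the rate to every mode that the linearization can control. A sampled feedback on higher wavenumbers acts on the other slow modes through products of waves. The result is local and is stated in a stronger norm than the energy norm of \cite{Kr26}. The design uses pole placement and produces no backstepping transformation.

\subsection{Contributions}

\begin{itemize}
\item \emph{The nonlinear plant.} For positive surface tension and small data, the closed-loop free-boundary problem has a unique global strong solution, which decays at the requested rate.
\item \emph{Every interface position.} When the first inequality in \eqref{eq:old} fails, an uncontrollable neutral interfacial mode is not excluded. We do not decide whether it ever exists. We show that it can occur only for a discrete set of Reynolds numbers, and that it is always reachable at second order.
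\item \emph{Every rate.} The number $q_{\rm mean}$ does not bound the decay rate of the nonlinear plant. Above it, the transient scales like the square root of the initial perturbation, and this exponent is optimal.
\end{itemize}

Section \ref{sec:main} states the results. Sections \ref{sec:res}--\ref{sec:closed} build the controller and prove them.

\section{Two-Fluid Channel on a Fixed Domain}\label{sec:model}

Let $\T=\R/L\mathbb Z$, with normalized measure, and $\Omega=\T\times(0,1)$. Fluid 1 lies below the curve $y=d+\eta(t,x)$ and fluid 2 above it. We scale as in \cite{Kr26}: $\rho_1=\mu_1=1$, $\Rey$ is the Reynolds number, $\Sigma$ the surface tension, and $G$ the gravity. With $\nu_j:=\mu_j/\Rey$ and $\mathbf T_j=-pI+\nu_j(\nabla\mathbf u+\nabla\mathbf u^{\rm T})$,
\begin{subequations}\label{eq:ns}
\begin{gather}
\rho_j(\partial_t\mathbf u+\mathbf u\cdot\nabla\mathbf u)=\operatorname{div}\mathbf T_j-\rho_jG\mathbf e_2,\qquad \operatorname{div}\mathbf u=0\qquad\text{in fluid }j,\\
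\mathbf u\text{ continuous},\qquad \eta_t=\mathbf u\cdot\mathbf N,\qquad(\mathbf T_2-\mathbf T_1)\mathbf N=\Sigma\kappa\mathbf N\qquad\text{on }y=d+\eta,\\
\mathbf u=0\ \text{ on }y=0,\qquad \mathbf u=(U_c,V_c)\ \text{ on }y=1,
\end{gather}
\end{subequations}
where $\mathbf N=(-\eta_x,1)$ and $\kappa=-\eta_{xx}(1+\eta_x^2)^{-3/2}$. Both $\eta$ and $V_c$ have zero mean. The pressure is periodic up to a term $-\Pi(t)x$, which holds the mean flux at its equilibrium value. The equilibrium is $\eta=0$, $\mathbf u=(U_j(y),0)$, with
\[
U_1=4y(G_0-y),\qquad U_2=\frac4{\mu_2}(1-y)(1+y-G_0),\qquad G_0=\frac{1-(1-\mu_2)d^2}{1-(1-\mu_2)d}.
\]
We use two of its properties:
\begin{equation}\label{eq:base}
\nu_1U_1'(y)=\nu_2U_2'(y)\ \text{ for all }y,\qquad U_1'(d)\ge0\iff d\le\frac1{1+\sqrt{\mu_2}}.
\end{equation}

We compute in a frame moving at the interface speed $U_I=U_1(d)$. There the profile is $W_j=U_j-U_I$, and $W_j(d)=0$. A symbol without its index $j$ denotes the piecewise function. Let $\Psi^e_j$ be the polynomial primitives of $W_j$ with $\Psi_1^e(0)=0$ and $\Psi_1^e(d)=\Psi_2^e(d)$. Write $\mathbf u-U_I\mathbf e_1=\nabla^\perp\Psi=(\Psi_y,-\Psi_x)$ with $\Psi(x,0)=0$.

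Fourier modes are $e^{ikx}$ with $k\in\frac{2\pi}L\mathbb Z$, and $\alpha:=(1+k^2)^{1/2}$. Fix a real smooth $\theta$ with $\theta(0)=1$ and compact support in $|s|<\min\{d,1-d\}$. Put
\[
\theta_k(y)=\theta(\alpha(y-d)),\qquad \he=\sum_k\eta_k\theta_k(y)e^{ikx},\qquad \Phi(x,y)=(x,y+\he),\qquad J=1+\he_y .
\]
For small $\eta$, the diffeomorphism $\Phi$ maps the fixed layers $\Omega_1=\T\times(0,d)$ and $\Omega_2=\T\times(d,1)$ onto the two fluids. It is the identity near the walls. The \emph{state} and its \emph{wall trace} are
\[
w=(\psi,\eta),\qquad\psi:=\Psi\circ\Phi-\Psi^e,\qquad \tr w:=(\psi,\psi_y)|_{y=1}.
\]
If $\tr w=b=(b_1,b_2)$, then $U_c=b_2$ and $V_c=-\partial_xb_1$. The flux constraint says that $b_1$ has zero mean.

Physical derivatives become $\cD_2=J^{-1}\partial_y$, $\cD_1=\partial_x-\he_x\cD_2$, and $\cD_t=\partial_t-\he_t\cD_2$. On $\Omega_j$, the deviation of the velocity from the parabola of fluid $j$ is
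\begin{equation}\label{eq:v}
\mathbf v=\cD^\perp\big(\psi+\Psi_j^e(y)-\Psi_j^e(y+\he)\big),\qquad \cD^\perp=(\cD_2,-\cD_1).
\end{equation}
With $\gamma=(\rho_1-\rho_2)G$, and $S_j$ the trace at $y=d$ of $\nu_j(\cD\mathbf v+\cD\mathbf v^{\rm T})$ from $\Omega_j$, set
\begin{align*}
\mathbf R&=\rho_j\big(\cD_t\mathbf v+W_j(y+\he)\cD_1\mathbf v+v_2W_j'(y+\he)\mathbf e_1+\mathbf v\cdot\cD\mathbf v\big)-\nu_j(\cD_1^2+\cD_2^2)\mathbf v,\\
\mathbf S&=(S_1-S_2)\mathbf N+(\Sigma\kappa+\gamma\eta)\mathbf N .
\end{align*}
Then \eqref{eq:ns} is equivalent to
\begin{subequations}\label{eq:plant}
\begin{align}
\langle\cR(w),\zeta\rangle:=\int_\Omega J\,\mathbf R\cdot\cD^\perp\bar\zeta+\int_\T\mathbf S\cdot\cD^\perp\bar\zeta\big|_{y=d}&=0\qquad\text{for all }\zeta\in H_0^2(\Omega),\label{eq:plant1}\\
\eta_t+\partial_x\psi(\cdot,d)&=0.
\end{align}
\end{subequations}
Indeed, the fields $\nabla^\perp(\zeta\circ\Phi^{-1})$ are the solenoidal fields in $H^1_0$ with zero flux, and \eqref{eq:plant1} is the momentum balance tested against them. By \eqref{eq:base}, the stress of the two parabolas has no jump at any height, and its divergence is a constant multiple of $\mathbf e_1$, which does no work on these fields. Gravity integrates to the term $\gamma\eta$. Conversely, de Rham's theorem recovers $p$ and $\Pi$ from \eqref{eq:plant1}. Continuity of the velocity is the condition $\psi\in H^2(\Omega)$.

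We identify $\cR(w)$ with the pair $(f,h)$ of coefficients of $\nabla\bar\zeta$ in the two integrals, so that $\langle(f,h),\zeta\rangle=\int_\Omega f\cdot\nabla\bar\zeta+\int_\T h\cdot\nabla\bar\zeta|_{y=d}$. The nonlinear remainder is $\cN(w):=\cR(w)-\cR'(0)w$.

Since $\mathbf R$ and $\mathbf S$ vanish at $w=0$, only their linear parts enter $\cR'(0)$. The linear part of $\mathbf v$ is $\nabla^\perp(\psi-W\he)$. At wavenumber $k$, put $e:=\psi-\eta W\theta_k$ and, integrating layer by layer,
\begin{align*}
m(e,\zeta)&=\int\rho\,(e'\bar\zeta'+k^2e\bar\zeta),\qquad
c(e,\zeta)=ik\int\rho\,\big((We'-W'e)\bar\zeta'+k^2We\bar\zeta\big),\\
a(e,\zeta)&=\int\nu\,\big((e''+k^2e)(\bar\zeta''+k^2\bar\zeta)+4k^2e'\bar\zeta'\big).
\end{align*}
For $\xi=(\zeta,\chi)\in V_k:=H_0^2(0,1)\times\C$, let
\begin{align*}
[w,\xi]&=m(e,\zeta)+\eta\bar\chi,\\
\fa(w,\xi)&=a(e,\zeta)+c(e,\zeta)+ik(\Sigma k^2+\gamma)\eta\,\bar\zeta(d)+ik\psi(d)\bar\chi .
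\end{align*}
An integration by parts turns the linear system $\cR'(0)w=(f,h)$, $\eta_t+\partial_x\psi(\cdot,d)=r$ into
\begin{equation}\label{eq:lin}
\frac{d}{dt}[w_k,\xi]+\fa(w_k,\xi)=\langle(f,h),\zeta e^{ikx}\rangle+r_k\bar\chi\qquad\text{for all $k$ and all }\xi\in V_k.
\end{equation}
At $k=0$ the components $\eta$, $\chi$, $r$ are absent. With $E=\partial_y^2-k^2$, the homogeneous equation inside a layer is the Orr--Sommerfeld equation
\begin{equation}\label{eq:OS}
\nu E^2e=\rho(\partial_t+ikW)Ee-ik\rho W''e .
\end{equation}

\section{Controller and Main Result}\label{sec:main}

\subsection{Controller and stabilization theorem}

\begin{definition}[Spaces]
Let $\Lambda=(1-\partial_x^2)^{1/2}$. The state space $X$ consists of the real pairs $(\psi,\eta)$ with $\Lambda\psi\in H^2(\Omega)$ and $\eta\in H^3(\T)$, such that $\psi=\psi_y=0$ at $y=0$ and both $\eta$ and $\psi(\cdot,1)$ have zero mean. For a time interval $I$, the space $\EE(I)$ consists of the pairs with the same side conditions and
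\[
\Lambda\psi\in H^1(I;H^1(\Omega))\cap L^2\big(I;H^2(\Omega)\cap H^3(\Omega_1\cup\Omega_2)\big),\qquad
\eta\in H^1(I;H^{5/2})\cap L^2(I;H^{7/2}).
\]
The data space $\DD(I)$ consists of the triples $(f,h,r)$, with $r$ of zero mean, such that
\[
f\in\FF:=L^2\big(I\times(0,1);H^1(\T)\big),\quad h\in\GG:=H^{1/4}(I;H^1)\cap L^2(I;H^{3/2}),\quad r\in L^2(I;H^{5/2}).
\]
\end{definition}

By interpolation, $\EE(I)\subset C_b(\bar I;X)$. A \emph{solution} is a $w$ that belongs to $\EE(I)$ on bounded intervals, has $J>0$, and satisfies \eqref{eq:plant}. The change of frame preserves $\EE(I)$, with equivalent norms.

\begin{assumption}[Surface tension]\label{ass}
$\Sigma>0$.
\end{assumption}

This assumption is in force throughout. The next two notions come from \cite{Kr26}.

\begin{definition}[Mean-flow limit]\label{def:mean}
At $k=0$, let $0>\sigma_1>\sigma_2>\cdots$ be the numbers $\sigma_l$ for which there is a real $\zeta_l\in H_0^2(0,1)\setminus\{0\}$ with $\sigma_lm(\cdot,\zeta_l)+a(\cdot,\zeta_l)=0$ on $H_0^2(0,1)$ and $\zeta_l''(1)=0$. Set $q_{\rm mean}=-\sigma_1$, or $q_{\rm mean}=\infty$ if there are none.
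\end{definition}

\begin{definition}[Exceptional wavenumbers]\label{def:exc}
A wavenumber $k\ne0$ is exceptional if the solution $\varphi_k$ on $(0,d)$ of
\begin{equation}\label{eq:exc}
\nu_1E^2\varphi+ik\rho_1\big(E(W_1\varphi)-W_1''\varphi\big)=0,\qquad\varphi(d)=\varphi'(d)=\varphi''(d)=0,\quad\varphi'''(d)=1,
\end{equation}
satisfies $\varphi_k(0)=\varphi_k'(0)=0$. We then extend $\varphi_k$ by zero to $(d,1)$.
\end{definition}

In the laboratory frame, the controller has the form
\begin{equation}\label{eq:fb}
\tr w(t)=Fw(t)+\sum_i\sqrt{\pi_i\big(z(w(nT))\big)}\;g_i(t-nT),\qquad nT\le t<(n+1)T,\quad n=0,1,\dots
\end{equation}
Here $F$ is a bounded linear map from $X$ to wall traces with wavenumbers $|k|<K$, and $z$ is a bounded linear map from $X$ to a finite-dimensional space. The finitely many weights $\pi_i\ge0$ are continuous, piecewise linear, and positively homogeneous. The profiles $g_i$ are trigonometric polynomials in $x$, smooth and compactly supported in $0<t<T$. The compatible initial states form the closed subspace $X_F=\{w\in X:\tr w=Fw\}$.

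\begin{theorem}[Two wall inputs stabilize the nonlinear channel locally at every rate]\label{thm:main}
Let Assumption \ref{ass} hold. Let $\rho_2,\mu_2,\Rey,L>0$, $G\ge0$, $d\in(0,1)$, and $q>0$ be arbitrary. There are a controller \eqref{eq:fb} and constants $\varepsilon_0,C>0$ with the following properties.
\begin{enumerate}
\item[(i)] \emph{Well-posedness.} For each $w_0\in X_F$ with $\|w_0\|_X\le\varepsilon_0$, the nonlinear system \eqref{eq:ns}, \eqref{eq:fb} has a unique solution on $[0,\infty)$ with $w(0)=w_0$.
\item[(ii)] \emph{Decay.} For all $t\ge0$,
\begin{equation}\label{eq:decay}
\|w(t)\|_X+\|w\|_{\EE(t,t+1)}\le Ce^{-qt}\big(\|w_0\|_X+|z(w_0)|^{1/2}\big).
\end{equation}
\item[(iii)] \emph{Static case.} If no wavenumber is exceptional and $q<q_{\rm mean}$, then $z=0$. The controller is then $\tr w=Fw$, and the right side of \eqref{eq:decay} is $Ce^{-qt}\|w_0\|_X$.
\end{enumerate}
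\end{theorem}

\begin{remark}\label{rem:on}
A small state with $\tr w_0=0$ is handled by first applying $\tr w=Fw-(1-t)Fw_0$ on $[0,1]$. By Proposition \ref{prop:local} below, $w(1)\in X_F$ and $\|w\|_{\EE(0,1)}\le C\|w_0\|_X$. Starting \eqref{eq:fb} at time $1$ then gives the bound $Ce^{-qt}\|w_0\|_X^{1/2}$, with exponent $1$ in case (iii).
\end{remark}

\begin{theorem}[The square root cannot be improved]\label{thm:sharp}
Let $q>0$, and suppose that an exceptional wavenumber exists or that $q>q_{\rm mean}$. There are a state $w_*\in X$ with $\tr w_*=0$ and a constant $c_*>0$ such that, for all small $\varepsilon>0$, every global solution with $w(0)=\varepsilon w_*$, under any wall input, satisfies
\[
\sup_{t\ge0}e^{qt}\|w\|_{\EE(t,t+1)}\ge c_*\sqrt\varepsilon .
\]
\end{theorem}

Case (iii) covers all parameters allowed by \eqref{eq:old}. Below $q_{\rm mean}$ it also covers every other interface position, apart from isolated Reynolds numbers.

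\begin{proposition}[Exceptional wavenumbers are rare]\label{prop:rare}
If an exceptional wavenumber exists, then $U_1'(d)<0$. For fixed $d$, $\mu_2$, $L$, the Reynolds numbers for which one exists have no finite accumulation point.
\end{proposition}

The first assertion is \cite[Proposition 1]{Kr26}. Both are proved in the Appendix.

\subsection{What the linearization cannot reach}

Let $H_k=H_0^1(0,1)\times\C$. The invertible change of test vector $\bar\chi\mapsto\bar\chi-m(W\theta_k,\zeta)$ turns $[\cdot,\cdot]$ into an inner product on $H_k$. It turns $\fa$ into the coercive form $a(\psi,\zeta)$ plus terms bounded by $C_k\|w\|_{H_k}\|\xi\|_{V_k}$. Hence the identities
\[
[A_kw,\xi]=-\fa(w,\xi)=[w,A_k^\dagger\xi]\qquad\text{on }V_k
\]
define an analytic generator $A_k$ on $H_k$, with compact resolvent, and its adjoint $A_k^\dagger$.

For $\xi\in D(A_k^\dagger)$, the expression $\fa(w,\xi)+[w,A_k^\dagger\xi]$ also makes sense when $\tr w\ne0$. It vanishes on $V_k$, so it depends only on $\tr w$. Let $Z_k$ be the largest $A_k^\dagger$-invariant subspace of the algebraic span of the root vectors on which
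\begin{equation}\label{eq:blind}
\fa(w,\xi)+[w,A_k^\dagger\xi]=0\qquad\text{for all $w$, with any admissible wall trace}.
\end{equation}
By \eqref{eq:lin}, the wall does not enter the linear equations for the coordinates $[w_k,\xi]$, $\xi\in Z_k$.

\begin{lemma}[The wall can hold a wavy interface over an undisturbed lower fluid]\label{lem:flat}
For each $k\ne0$ there is a piecewise smooth $w_k^\flat=(\psi,1)$, with $\psi\in H^2(0,1)$ and $e=0$ on $(0,d)$, such that $\fa(w_k^\flat,\xi)=0$ for all $\xi\in V_k$.
\end{lemma}

\begin{proof}
Solve the stationary equation \eqref{eq:OS} on $(d,1)$ from Cauchy data at $d$. Take $e(d)=0$ and $e'(d)=W_1'(d)-W_2'(d)$, so that $\psi=e+W\theta_k$ is $C^1$ and $\psi(d)=0$. After integration by parts, only multiples of $\bar\zeta'(d)$ and $\bar\zeta(d)$ remain in $\fa$. Their coefficients are $-\nu_2e''(d)$ and $\nu_2e'''(d)$, up to terms already fixed. Choose $e''(d)$ and $e'''(d)$ so that both vanish.
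\end{proof}

The next lemma adds the absence of Jordan chains to the Hautus computation of \cite[Theorem 2]{Kr26}.

\begin{lemma}[Uncontrollable modes]\label{lem:Z}
For $k\ne0$, $Z_k\ne\{0\}$ exactly when $k$ is exceptional. In that case $Z_k$ is spanned by one vector $\xi_k=(\varphi_k,\chi_k)$, with $\chi_k\ne0$ and $A_k^\dagger\xi_k=0$. The space $Z_0$ is spanned by the $\zeta_l$, one for each $\sigma_l$, and $\zeta_l'''(1)\ne0$.
\end{lemma}

\begin{proof}
Let $k\ne0$ and let $\xi=(\zeta,\chi)\in Z_k$ be an eigenvector, so that $\lambda[w,\xi]+\fa(w,\xi)=0$ for all $w$. Test with $\eta=0$ and $\psi$ supported in $(d,1]$. Then $\zeta$ solves a fourth-order equation on $(d,1)$ with $\zeta''(1)=\zeta'''(1)=0$. Hence $\zeta=0$ there, and $\zeta(d)=\zeta'(d)=0$.

Test next with $\eta=0$ and general $\psi$. This gives a fourth-order equation on $(0,d)$, together with $\zeta''(d-)=0$ and $\nu_1\bar\zeta'''(d-)=ik\bar\chi$. Thus $\chi\ne0$, since otherwise $\xi=0$. Testing with $w_k^\flat$ gives $\lambda\bar\chi=0$. So $\lambda=0$, the equation on $(0,d)$ is that of \eqref{eq:exc}, and $k$ is exceptional.

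Conversely, if $k$ is exceptional, the same integrations by parts show that $\xi_k=(\varphi_k,\chi_k)$ with $ik\bar\chi_k=\nu_1$ satisfies $\fa(w,\xi_k)=0$ for all $w$. If some $\xi\in Z_k$ had $A_k^\dagger\xi=\xi_k$, then \eqref{eq:blind} would give $\bar\chi_k=[w_k^\flat,\xi_k]=-\fa(w_k^\flat,\xi)=0$. So there is no Jordan chain.

The operator $A_0$ is self-adjoint, so $Z_0$ is spanned by eigenfunctions. For these, \eqref{eq:blind} reads $\zeta''(1)=0$. If also $\zeta'''(1)=0$, then $\zeta=0$ on $(d,1)$. The natural transmission conditions then give zero Cauchy data at $d-$, so $\zeta=0$. This also shows that each $\sigma_l$ contributes one dimension.
\end{proof}

\section{Resolvent and Regularity of the Plant}\label{sec:res}

Fix a rate $q_1>0$ for the linear design; it is chosen in Section \ref{sec:proof}. At wavenumber $k$ we use the layerwise norms $\|\phi\|_s^2=\sum_{i\le s}\alpha^{2(s-i)}\|\partial_y^i\phi\|_{L^2}^2$. With $\tau=(\alpha^2+|\lambda|)^{1/2}$, put
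\[
|w|_\lambda=\tau^2\|\psi\|_1+\tau\|\psi\|_2+\|\psi\|_3+\alpha^{3/2}(\alpha+|\lambda|)|\eta|,\qquad
\delta_\lambda=\|f\|_0+\tau^{1/2}|h|+\alpha^{3/2}|r| .
\]
The two lemmas of this section are proved in the Appendix.

\begin{lemma}[Resolvent estimate]\label{lem:res}
There is $K=C(1+q_1)$, with $C$ depending only on the plant, such that the following holds when $\Rea\lambda\ge-q_1$ and $|k|+|\lambda|\ge K$. Equation \eqref{eq:lin}, with $d/dt$ replaced by $\lambda$, has a unique solution in $V_k$, and $|w|_\lambda\le C\delta_\lambda$.
\end{lemma}

In particular, every exceptional wavenumber satisfies $|k|<K$.

\begin{proposition}[Maximal regularity]\label{prop:mr}
Let $(f,h,r)\in\DD(\R_+)$, and let $w_0\in X$ with $\tr w_0=0$. Suppose that $\omega=K$, or that $-q_1\le\omega\le K$ and all these data contain only wavenumbers $|k|\ge K$. Then \eqref{eq:lin}, with $d/dt$ replaced by $d/dt+\omega$, has a solution with $\tr w=0$, $w(0)=w_0$, and
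\[
\|w\|_{\EE(\R_+)}\le C\big(\|w_0\|_X+\|(f,h,r)\|_{\DD(\R_+)}\big).
\]
It is unique on every bounded interval.
\end{proposition}

\begin{proof}
Uniqueness follows at each $k$ from the energy estimate for $\fa$ and Gronwall's inequality.

Let $\mathsf S_k$ be the positive self-adjoint operator of the form $a$ on $H_0^2$, in $H^1_0$ with the inner product $m$. Steps 2 and 4 of the proof of Lemma \ref{lem:res}, with $\lambda=0$ and no $\eta$, give $\|\phi\|_3\le C\|\mathsf S_k\phi\|_1$. By the spectral theorem, the function with modes $(e^{-t\mathsf S_k}\psi_{0,k},e^{-\alpha t}\eta_{0,k})$ therefore has norm at most $C\|w_0\|_X$ in $\EE(\R_+)$. The linear operator is bounded from $\EE(\R_+)$ to $\DD(\R_+)$ by the trace theorem \eqref{eq:trace}. Subtracting this function reduces the problem to $w_0=0$.

Extend the data by zero to $t<0$, which is a bounded operation on $H^{1/4}$. Take the Laplace transform and apply Lemma \ref{lem:res} on $\Rea\lambda\ge\omega$. The solution is holomorphic in $\lambda$, so by the Paley--Wiener theorem it vanishes for $t<0$. By Plancherel's theorem, the norms of $\EE$ and $\DD$ are equivalent to the $L^2$ norms of $\alpha|w|_\lambda$ and $\alpha\delta_\lambda$ over $k$ and $\Rea\lambda=\omega$.
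\end{proof}

\begin{lemma}[The nonlinearity is analytic]\label{lem:an}
For bounded $I$, the map $\cR$ is real analytic from a neighborhood of $0$ in $\EE(I)$ to $\FF\times\GG$. It is local in time and commutes with translations in $t$ and $x$.
\end{lemma}

Thus $\cN(w)=\cN_2(w,w)+O(\|w\|_{\EE(I)}^3)$, with $\cN_2$ bounded, bilinear, and symmetric.

\section{Static Design}\label{sec:static}

Let $\sigma_1,\dots,\sigma_M$ be the numbers of Definition \ref{def:mean} that are at least $-q_1$. Define
\[
z(w)=\Big(\big(m(\psi_{k=0},\zeta_l)\big)_{l\le M},\ \big([w_k,\xi_k]\big)_{k>0\text{ exceptional}}\Big),
\]
with values in a Euclidean space $\mathcal Z=\R^M\times\C^{M'}$. Its components are written $z_l$ and $z_k$. Let $\Au=\operatorname{diag}(\sigma_1,\dots,\sigma_M,0,\dots,0)$. By \eqref{eq:lin} and Lemma \ref{lem:Z}, every solution of \eqref{eq:plant}, whatever its wall trace, satisfies
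\begin{equation}\label{eq:z}
\dot z=\Au z+\sn(w),\qquad \sn(w):=-\Big(\langle\cN(w),\zeta_l\rangle,\ \langle\cN(w),\varphi_ke^{ikx}\rangle\Big)_{l,k}.
\end{equation}

For $|k|<K$, let $\mathsf x_k$ collect the numbers $[w_k,\xi]$, where $\xi$ runs over a basis of the root spaces of $A_k^\dagger$ with $\Rea\lambda\ge-q_1$. Let $\mathsf x=(\mathsf x_k)_{|k|<K}$ and $b=\tr w$. Then \eqref{eq:lin} gives a finite-dimensional system
\begin{equation}\label{eq:ode}
\dot{\mathsf x}=\mathsf A\mathsf x+\mathsf Bb+\mathsf d,
\end{equation}
where $\mathsf d$ is the right side of \eqref{eq:lin} on that basis. By the definition of $Z_k$, the controllable subspace of $(\mathsf A,\mathsf B)$ is $\{z=0\}$. Pole placement gives $\mathsf F$ such that the spectrum of $\mathsf A+\mathsf B\mathsf F$ on this subspace lies in $\Rea\lambda<-q_1$. We choose $\mathsf F$ wavenumber by wavenumber, real at $k=0$ and conjugate at $\pm k$, and set $Fw=\mathsf F\mathsf x$. Then $F$ is real and commutes with translations, so it is the same in both frames.

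Let $\mathcal P$ be any finite-dimensional space of trigonometric polynomial wall traces.

\begin{proposition}[Linear closed loop]\label{prop:lin}
Consider \eqref{eq:lin} with $\tr w=Fw+g$ and $w(0)=w_0\in X$, where $g$ takes values in $\mathcal P$ and $\tr w_0=Fw_0+g(0)$.
\begin{enumerate}
\item[(i)] For every $T>0$ there is a unique solution in $\EE(0,T)$, and
\[
\|w\|_{\EE(0,T)}\le C_T\big(\|w_0\|_X+\|g\|_{H^1(0,T)}+\|(f,h,r)\|_{\DD(0,T)}\big).
\]
\item[(ii)] If $(f,h,r)=0$ and $z(w_0)=0$, then
\[
\|w\|_*:=\|e^{q_1t}w\|_{\EE(\R_+)}\le C\big(\|w_0\|_X+\|e^{q_1t}g\|_{H^1(\R_+)}\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Solve \eqref{eq:ode} with $b=\mathsf F\mathsf x+g$, starting from the coordinates of $w_0$. Then $b\in H^1(0,T)$ and $b(0)=\tr w_0$. Lift $b$ to $\mathcal Lb=(b_1\ell_1(y)+b_2\ell_2(y),0)$, with $\ell_1,\ell_2$ smooth and supported in $(d,1]$. Proposition \ref{prop:mr} with $\omega=K$, applied to $e^{-Kt}(w-\mathcal Lb)$ with the data extended by zero beyond $T$, gives a solution with $\tr w=b$. Its coordinates solve \eqref{eq:ode} with the same $b$ and the same initial value. They therefore equal $\mathsf x$, and the feedback law holds. Any solution must arise in this way, which gives uniqueness.

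(ii) The vector $\mathsf x$ stays in $\{z=0\}$, so $e^{q_1t}\mathsf x$ and $e^{q_1t}b$ obey the stated bound in $H^1(\R_+)$. The function $\tilde w=w-\mathcal Lb$ has zero wall trace and data $(\tilde f,0,0)$ with $e^{q_1t}\tilde f\in\FF$. For its modes $|k|\ge K$, apply Proposition \ref{prop:mr} with $\omega=-q_1$.

Let $|k|<K$. The spectral projection of $\tilde w_k$ on $\Rea\lambda\ge-q_1$ is a linear function of $\mathsf x$ and $b$. On the complementary subspace, $e^{tA_k}$ has growth bound below $-q_1$. Hence $e^{q_1t}\tilde w_k\in L^2(\R_+;H_k)$. This function solves the problem with $\omega=K$ and the additional right side $(K+q_1)[e^{q_1t}\tilde w_k,\xi]$, which belongs to $\DD(\R_+)$. Proposition \ref{prop:mr} completes the estimate.
\end{proof}

\section{Quadratic Design}\label{sec:quad}

Call $g$ a \emph{profile} if it is a real trigonometric polynomial wall trace with wavenumbers $|k|\ge K$, smooth and compactly supported in $t>0$. Let $w_g$ solve the homogeneous linear system with $w_g(0)=0$ and $\tr w_g=g$. Since $Fw_g=0$, this is also the closed-loop response.

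Let $\sn_2$ be the bilinear part of $\sn$. Lemma \ref{lem:an} gives, uniformly in $t$,
\begin{equation}\label{eq:n2}
\int_t^{t+1}|\sn_2(w,\tilde w)|\le C\|w\|_{\EE(t,t+1)}\|\tilde w\|_{\EE(t,t+1)}.
\end{equation}
Since $\|e^{-\Au t}\|\le e^{q_1t}$, it follows that
\begin{equation}\label{eq:tail}
\int_T^\infty|e^{-\Au t}\sn_2(w,\tilde w)|\,dt\le Ce^{-q_1T}\|w\|_*\|\tilde w\|_*\qquad(T\ge0).
\end{equation}
By \eqref{eq:z}, the second-order effect of a profile on $z$ is measured by
\[
Q(g):=\int_0^\infty e^{-\Au t}\,\sn_2(w_g,w_g)\,dt\in\mathcal Z .
\]
Translation invariance implies that wavenumbers add in $\cN_2$. So $Q_l$ involves only pairs of wavenumbers with sum $0$, and $Q_k$ only pairs with sum $k$.

\subsection{Mean modes}

\begin{lemma}[Reynolds stress at the wall moves the mean modes in both directions]\label{lem:mean}
Let $\beta\in C_c^\infty(0,\infty)$ be real. For each wavenumber $k\ge K$ there are profiles $g_k^\pm$, containing only the wavenumbers $k$ and $-k$, such that
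\[
\lim_{k\to\infty}Q_l(g_k^\pm)=\mp\frac{\rho_2}2\,\zeta_l'''(1)\int_0^\infty e^{-\sigma_lt}\beta(t)^2\,dt\qquad(l\le M).
\]
The exceptional components of $Q(g_k^\pm)$ vanish.
\end{lemma}

\begin{proof}
Wall layer. Put $Y=k(1-y)$ and $\tilde E=\partial_Y^2-1$. In the upper layer, \eqref{eq:OS} reads
\[
\nu_2\tilde E^2\phi=\rho_2\big(k^{-2}\partial_t+ik^{-1}W_2(1-Y/k)\big)\tilde E\phi-ik^{-3}\rho_2W_2''\phi .
\]
The coefficients on the right are polynomials in $Y$ and $k^{-1}$, divisible by $k^{-1}$. The operator $e^Y\tilde E^2e^{-Y}=\partial_Y^2(\partial_Y-2)^2$ maps the polynomials onto themselves and annihilates $P_0=\beta(t)(1\pm iY)$. We can therefore choose successively polynomials $P_1,\dots,P_8$ in $Y$, independent of $k$ and with coefficients in $C_c^\infty(0,\infty)$, such that
\[
\phi=e^{-Y}\sum_{i=0}^8k^{-i}P_i(t,Y)
\]
solves this equation through order $k^{-8}$.

Multiply $\phi$ by a fixed cutoff that equals $1$ near $y=1$ and is supported in $(d,1]$. This adds exponentially small errors. Let $w^{\rm a}=(2\Rea(\phi e^{ikx}),0)$ and $g_k^\pm=\tr w^{\rm a}$. Then $\|w^{\rm a}\|_*=O(k^4)$, and $w^{\rm a}$ solves \eqref{eq:lin} with data of size $O(k^{-5})$ in $\DD(\R_+)$, supported in a fixed time interval. Proposition \ref{prop:mr} with $\omega=-q_1$ gives $\|w_{g_k^\pm}-w^{\rm a}\|_*=O(k^{-5})$. By \eqref{eq:tail}, using $w^{\rm a}$ in $Q$ causes an error $O(k^{-1})$.

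Reynolds stress. For $\eta=0$ the only nonlinear term is $\rho\,\mathbf v\cdot\nabla\mathbf v$. Integrating by parts, with $\zeta_l'(1)=0$,
\[
\sn_{2,l}(w^{\rm a},w^{\rm a})=\rho_2\int_d^1\Big(\int_\T v_1v_2\Big)\zeta_l''\,dy,\qquad \int_\T v_1v_2=2k^2\Ima(\bar\phi\,\partial_Y\phi).
\]
The leading term of $\Ima(\bar\phi\,\partial_Y\phi)$ is $\pm\beta^2e^{-2Y}$. Since $\zeta_l''(1)=0$, we have $\zeta_l''=-\zeta_l'''(1)Y/k+O(Y^2/k^2)$. With $|dy|=dY/k$ and $\int_0^\infty Ye^{-2Y}dY=\frac14$,
\[
\sn_{2,l}(w^{\rm a},w^{\rm a})=\mp\tfrac12\rho_2\zeta_l'''(1)\beta^2+O(k^{-1}).
\]
This gives the limit. The last assertion holds because $0$ and $\pm2k$ are not exceptional.
\end{proof}

\subsection{Exceptional interfacial modes}

The weight $\varphi_k$ vanishes in the upper fluid, so the Reynolds stress there does not act on $z_k$. We use Lemma \ref{lem:flat} instead. Over an undisturbed lower fluid, the kinematic condition is
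\[
\eta_t+\tfrac12U_1'(d)\,\partial_x\eta^2=O(\eta^3).
\]
By Proposition \ref{prop:rare}, the coefficient of this Burgers term is nonzero whenever an exceptional wavenumber exists.

\begin{lemma}[The Burgers term moves each exceptional mode]\label{lem:burgers}
Let $k>0$ be exceptional, let $k'\ge K$ be a wavenumber, and let $\varkappa\in\C$. There is a profile $g$, containing only the wavenumbers $\pm k'$ and $\pm(k'+k)$, with $Q_k(g)=\varkappa$. The other exceptional components of $Q(g)$ vanish.
\end{lemma}

\begin{proof}
Steady waves. Let
\[
w^\flat=2\Rea\big(w^\flat_{k'}e^{ik'x}+w^\flat_{k'+k}e^{i(k'+k)x}\big).
\]
This is a steady solution of the linear system. Its interface is $\eta=2\cos k'x+2\cos(k'+k)x$, so $(\eta^2)_k=2$. Regard $\Psi_1^e$ and $W_1$ as polynomials on all of $(0,1)$, and set
\[
\psi_\varepsilon=\Psi_1^e(y+\varepsilon\he)-\Psi_1^e(y)-\varepsilon W_1\he=\varepsilon^2\psi^{(2)}+O(\varepsilon^3),\qquad\psi^{(2)}=\tfrac12W_1'\he^2 .
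\]
For the steady function $w_\varepsilon=\varepsilon w^\flat+(\psi_\varepsilon,0)$, formula \eqref{eq:v} gives $\mathbf v=0$ in $\Omega_1$. Hence $\mathbf R=0$ there. Since $\varphi_k$ and $\varphi_k'$ vanish for $y\ge d$, we obtain
\[
\langle\cR(w_\varepsilon),\varphi_ke^{ikx}\rangle=0\qquad\text{for all small }\varepsilon .
\]
Take the coefficient of $\varepsilon^2$, and use $\fa((\psi^{(2)}_k,0),\xi_k)=0$:
\begin{equation}\label{eq:burgers}
\sn_{2,k}(w^\flat,w^\flat)=(a+c)(\psi_k^{(2)},\varphi_k)=-ik\,\psi^{(2)}_k(d)\,\bar\chi_k=-ik\,U_1'(d)\,\bar\chi_k\ne0 .
\end{equation}

Wave trains. Take a real $\beta\in C_c^\infty(0,1)$ with $\int\beta^2=1$. For $s\ge1$, put $\beta_s(t)=\beta(t/s)$ and $g=\beta_s\tr w^\flat$. The difference $w_g-\beta_sw^\flat$ has zero wall trace, zero initial value, and right side $-\beta_s'[w^\flat,\xi]$. Proposition \ref{prop:mr} with $\omega=0$ shows that it is $O(s^{-1/2})$ in $\EE(\R_+)$. The function $\beta_sw^\flat$ is $O(s^{1/2})$ there.

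Each term of $\cN_2$ contains at most one time derivative. Hence $\sn_{2,k}(\beta_sw^\flat,\beta_sw^\flat)$ equals $\beta_s^2\sn_{2,k}(w^\flat,w^\flat)$ plus a constant multiple of $\beta_s\beta_s'$. The entry of $\Au$ for $z_k$ is zero, so \eqref{eq:n2} and the Cauchy--Schwarz inequality give
\[
Q_k(g)=s\,\sn_{2,k}(w^\flat,w^\flat)+O(1).
\]
By \eqref{eq:burgers}, this is nonzero for large $s$. Translating $g$ in $x$ rotates $Q_k(g)$ through any angle, and scaling $g$ adjusts its modulus. Finally, a sum of two wavenumbers of $g$ is $0$, $\pm k$, or of modulus at least $2K$.
\end{proof}

\subsection{Superposition}

\begin{proposition}[Finitely many profiles cancel every $z$]\label{prop:span}
There are profiles $g_i$ and weights $\pi_i$ as in \eqref{eq:fb} such that
\begin{equation}\label{eq:cancel}
Q\Big(\sum_i\sqrt{\pi_i(z)}\,g_i\Big)=-z\qquad\text{for all }z\in\mathcal Z .
\end{equation}
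\end{proposition}

\begin{proof}
Choose the profiles one at a time, keeping the wavenumbers of different profiles at distance at least $K$. Both lemmas allow this. Cross terms then have wavenumbers of modulus at least $K$ and do not contribute, so
\[
Q\Big(\sum_i\sqrt{\pi_i}\,g_i\Big)=\sum_i\pi_iQ(g_i)\qquad(\pi_i\ge0).
\]

Apply Lemma \ref{lem:mean} to the translates $\beta(\cdot-i)$, $i=1,\dots,M$, of one nonzero $\beta$, with both signs. The $\sigma_l$ are distinct and $\zeta_l'''(1)\ne0$. By Vandermonde's determinant, the $2M$ limit vectors are a basis of $\R^M$ and its negative. Any sufficiently close $2M$ vectors still generate $\R^M$ as a convex cone. So, with large wavenumbers, the corresponding $Q(g_i)$ generate $\R^M\times\{0\}$.

For each exceptional $k>0$, add four profiles from Lemma \ref{lem:burgers}, with $Q_k=1,-1,\sqrt{-1},-\sqrt{-1}$. The cone generated by all the $Q(g_i)$ is now $\mathcal Z$. Write each vector of a real basis of $\mathcal Z$, and its negative, as a nonnegative combination of the $Q(g_i)$. Splitting the coordinates of $-z$ into positive and negative parts defines the $\pi_i(z)$.
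\end{proof}

\section{Nonlinear Closed Loop}\label{sec:closed}

\subsection{One period}

\begin{proposition}[Small solutions on a bounded interval]\label{prop:local}
Fix $T$ and $\mathcal P$. Suppose that $\tr w_0=Fw_0+g(0)$ and that $\varepsilon=\|w_0\|_X+\|g\|_{H^1(0,T;\mathcal P)}$ is small. Then \eqref{eq:plant}, with $\tr w=Fw+g$ and $w(0)=w_0$, has a unique solution on $(0,T)$. It differs from the solution of the homogeneous linear closed loop by at most $C_T\varepsilon^2$ in $\EE(0,T)$.
\end{proposition}

\begin{proof}
Map $w$ to the solution of Proposition \ref{prop:lin}(i) with data $(-\cN(w),0)$. By Lemma \ref{lem:an}, $\cN$ has Lipschitz constant $O(\varepsilon)$ on a ball of radius $O(\varepsilon)$. The map is therefore a contraction of such a ball, which gives the solution and the estimate.

Suppose that another solution agrees with $w$ up to time $t_0$. Let $\tilde w$ be the difference on $(t_0,t_0+s)$, extended by even reflection about $t_0+s$ and by zero elsewhere. Then
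\[
\|\tilde w\|_{\EE(0,T)}\le2\|\tilde w\|_{\EE(t_0,t_0+s)}\to0\qquad(s\to0).
\]
On $(0,t_0+s)$, $\tilde w$ solves the linear closed loop with data $\cN(w)-\cN(w+\tilde w)$. For small $s$ and $\varepsilon$, Proposition \ref{prop:lin}(i) bounds $\|\tilde w\|_{\EE(t_0,t_0+s)}$ by half of itself. So the two solutions agree beyond $t_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\emph{Static case.} Under the hypotheses of (iii), take $q<q_1<q_{\rm mean}$. Then $\mathcal Z=\{0\}$. Propositions \ref{prop:lin}(ii) and \ref{prop:local}, with $g=0$, give
\[
\|w(T)\|_X\le\big(Ce^{-q_1T}+C_T\|w_0\|_X\big)\|w_0\|_X .
\]
This is at most $e^{-qT}\|w_0\|_X$ if $T$ is large and then $w_0$ is small. Since $w(T)\in X_F$ and $\|w\|_{\EE(0,T)}\le C_T\|w_0\|_X$, iteration proves (i)--(iii).

\emph{General case.} Take $q_1=4q$, the feedback $F$ of Section \ref{sec:static}, and the profiles of Proposition \ref{prop:span}. Let $T$ be large enough that the profiles are supported in $(0,T)$. Below, $C$ does not depend on $T$. Define
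\[
\mathcal V(w)=\max\big\{e^{5qT/2}\|w\|_X,\ |z(w)|^{1/2}\big\}.
\]
Let $w_0\in X_F$, $\varepsilon=\mathcal V(w_0)$, $z_0=z(w_0)$, and $g=\sum_i\sqrt{\pi_i(z_0)}\,g_i$.

Using a fixed finite-dimensional complement of $X_F\cap\ker z$ in $X_F$, write $w_0=w_0^{\rm s}+w_0^{\rm u}$ with
\[
z(w_0^{\rm s})=0,\qquad\|w_0^{\rm s}\|_X\le C\|w_0\|_X,\qquad\|w_0^{\rm u}\|_X\le C|z_0|\le C\varepsilon^2 .
\]
Let $w^{\rm s}$ solve the homogeneous linear closed loop from $w_0^{\rm s}$, with $g=0$. Proposition \ref{prop:lin}(ii) gives
\begin{equation}\label{eq:sizes}
\|w^{\rm s}\|_*\le Ce^{-5qT/2}\varepsilon,\qquad\|w_g\|_*\le C\varepsilon .
\end{equation}
By Propositions \ref{prop:lin}(i) and \ref{prop:local}, the nonlinear solution exists on $(0,T)$ for small $\varepsilon$, and
\begin{equation}\label{eq:exp}
\|w-w^{\rm s}-w_g\|_{\EE(0,T)}\le C_T\varepsilon^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:step1}
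e^{5qT/2}\|w(T)\|_X\le Ce^{-3qT/2}\varepsilon+C_T\varepsilon^2 .
\end{equation}

Next use \eqref{eq:z}. Since $\|e^{\Au T}\|\le1$, \eqref{eq:exp} and Lemma \ref{lem:an} give
\[
|z(w(T))|\le\Big|z_0+\int_0^Te^{-\Au t}\,\sn_2(w^{\rm s}+w_g,w^{\rm s}+w_g)\,dt\Big|+C_T\varepsilon^3 .
\]
By \eqref{eq:cancel}, $z_0+Q(g)=0$. By \eqref{eq:tail}, the part of $Q(g)$ coming from $t>T$ is at most $Ce^{-4qT}\varepsilon^2$. By \eqref{eq:tail} and \eqref{eq:sizes}, the terms containing $w^{\rm s}$ are at most $Ce^{-5qT/2}\varepsilon^2$. Therefore
\begin{equation}\label{eq:step2}
|z(w(T))|\le Ce^{-5qT/2}\varepsilon^2+C_T\varepsilon^3 .
\end{equation}
Fix $T$ with $Ce^{-qT/2}\le\frac12$, and then take $\varepsilon$ small. Inequalities \eqref{eq:step1} and \eqref{eq:step2} give
\[
\mathcal V(w(T))\le e^{-qT}\,\mathcal V(w_0).
\]

Since $g(T)=0$, we have $w(T)\in X_F$, and the step can be repeated. On the $n$th period we use the moving coordinate $x-U_I(t-nT)$; both $X_F$ and $\mathcal V$ are translation invariant. In the laboratory frame the law is then \eqref{eq:fb}, with profiles $g_i(t,x-U_It)$. We obtain a unique global solution with
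\[
\|w\|_{\EE(nT,(n+1)T)}\le C_Te^{-qnT}\mathcal V(w_0),
\]
which implies \eqref{eq:decay}. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Take $q_1=q$. By hypothesis, some component $z_*$ of $z$ has an eigenvalue $\sigma_*\in(-q,0]$. The pairing $[\cdot,\cdot]$ is nondegenerate and $V_k$ is dense in $H_k$, so there is $w_*\in X$ with $\tr w_*=0$ and $|z_*(w_*)|=1$.

Let $B$ be the supremum in the statement. We may assume that $B$ is small, since otherwise there is nothing to prove. Then $e^{-\sigma_*t}z_*(w(t))\to0$. Equation \eqref{eq:z} holds for every wall input, so Lemma \ref{lem:an} gives
\[
\varepsilon=|z_*(w(0))|\le\int_0^\infty e^{-\sigma_*t}|\sn(w)|\,dt\le C\sum_{n\ge0}e^{q(n+1)}B^2e^{-2qn}\le CB^2 .
\]
This is the asserted lower bound. \qed

\section{Conclusions}

With surface tension, the two velocity components of one wall stabilize the layered Poiseuille flow locally, at every rate and every interface position. Each obstruction to the linear design has a quadratic remedy whose coefficient cannot vanish. For a mean mode this coefficient is $\zeta_l'''(1)$, which is nonzero by uniqueness for the Cauchy problem. For an interfacial mode it is $U_1'(d)$, which is nonzero because such a mode requires negative shear at the interface.

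Three questions remain. We have not shown that exceptional wavenumbers never occur, so for the linearization the interface-position question is settled only outside a discrete set of Reynolds numbers. The radius $\varepsilon_0$ is not quantified. The case $\Sigma=0$ is not covered, since Lemma \ref{lem:res} uses surface tension to control $\eta$.

\appendix
\section{Proofs of Supporting Results}

\subsection{Resolvent estimate}

\begin{proof}[Proof of Lemma \ref{lem:res}]
The constants in $\lesssim$ depend only on the plant. On $H_0^2$ we have $m(\psi,\psi)\asymp\|\psi\|_1^2$ and $a(\psi,\psi)\asymp\|\psi\|_2^2$. The second follows from
\[
\int|\psi''+k^2\psi|^2+4k^2|\psi'|^2=\int|\psi''|^2+2k^2|\psi'|^2+k^4|\psi|^2 .
\]
We also use, for $s\le3$,
\[
|\phi(d\pm)|^2\lesssim\|\phi\|_0\|\phi\|_1,\qquad\|\theta_k\|_s\lesssim\alpha^{s-1/2},\qquad\|W\theta_k\|_s\lesssim\alpha^{s-3/2}.
\]
The last bound holds because $W(d)=0$. The form $m(\phi,\cdot)$ is given by data with $\|f\|_0\lesssim\|\phi\|_1$ and $h=0$. After one integration by parts, $a(\phi,\cdot)$ is given by data with $\|f\|_0+\alpha^{1/2}|h|\lesssim\|\phi\|_3$.

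Write $\ell(\zeta)$ for the functional defined by $(f,h)$. We first prove $|w|_\lambda\lesssim\delta_\lambda$, for all $k$ and $\Rea\lambda\ge0$, for the principal problem
\begin{equation}\label{eq:princ}
\lambda m(\psi,\zeta)+a(\psi,\zeta)+i\Sigma k^3\eta\,\bar\zeta(d)=\ell(\zeta),\qquad\lambda\eta+ik\psi(d)=r .
\end{equation}
For $k=0$, Steps 1 and 3 are not needed. For $k\ne0$ we have $|k|\asymp\alpha$.

Step 1: reduction to $r=0$. If $|\lambda|\le\alpha$, subtract $(r\theta_k/(ik),0)$ from $w$. Here $\tau\asymp\alpha$, so this function and the data it creates have norms $\lesssim\alpha^{3/2}|r|$. If $|\lambda|>\alpha$, subtract $(0,r/\lambda)$, whose norm is at most $2\alpha^{3/2}|r|$. It creates a datum $h$ of size $\alpha^2|r|/|\lambda|$. Since $\tau\lesssim|\lambda|$, this datum satisfies $\tau^{1/2}|h|\lesssim\alpha^{3/2}|r|$.

Step 2: energy. With $r=0$ and $\zeta=\psi$,
\[
\lambda m(\psi,\psi)+a(\psi,\psi)+\Sigma k^2\bar\lambda|\eta|^2=\ell(\psi).
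\]
The real part gives $\|\psi\|_2^2\lesssim|\ell(\psi)|$. If $|\lambda|\le\alpha$, then $|\lambda|\|\psi\|_1^2\le\|\psi\|_2^2$. If $|\lambda|>\alpha$, then
\[
k^2|\lambda||\eta|^2=k^4|\psi(d)|^2/|\lambda|\le\alpha^3|\psi(d)|^2\lesssim\|\psi\|_2^2,
\]
and the identity gives $|\lambda|\|\psi\|_1^2\lesssim|\ell(\psi)|$. In both cases,
\[
(\tau\|\psi\|_1+\|\psi\|_2)^2\lesssim\|f\|_0\|\psi\|_1+|h|\,\|\psi\|_1^{1/2}\|\psi\|_2^{1/2}\lesssim\tau^{-1}\delta_\lambda\,(\tau\|\psi\|_1+\|\psi\|_2).
\]
Hence $\tau^2\|\psi\|_1+\tau\|\psi\|_2\lesssim\delta_\lambda$.

Step 3: interface. The kinematic equation gives
\[
\alpha^{3/2}|\lambda\eta|\le\alpha^{5/2}|\psi(d)|\lesssim\alpha\|\psi\|_2\lesssim\delta_\lambda .
\]
Testing \eqref{eq:princ} with $\zeta=\theta_k$, and using $\Sigma>0$,
\[
\alpha^3|\eta|\lesssim\alpha^{1/2}|\lambda|\|\psi\|_1+\alpha^{3/2}\|\psi\|_2+\alpha^{1/2}\|f\|_0+\alpha|h|\lesssim\alpha^{1/2}\delta_\lambda .
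\]

Step 4: third derivative. In each layer, $(\nu\psi'''-\Gamma_1)'=\alpha\Gamma_2$, where
\[
\Gamma_1=(\lambda\rho+2\nu k^2)\psi'-f_2,\qquad\alpha\Gamma_2=-(\lambda\rho k^2+\nu k^4)\psi-ikf_1 .
\]
By Step 2, $\|\Gamma_1\|_0+\|\Gamma_2\|_0\lesssim\delta_\lambda$. Divide the layer into intervals of length comparable to $1/\alpha$. On each, apply Poincar\'e's inequality to $\nu\psi'''-\Gamma_1$, taking the mean against a smooth bump and integrating $\psi'''$ by parts in that mean. Summing over the intervals,
\[
\|\psi'''\|_0\lesssim\|\Gamma_1\|_0+\|\Gamma_2\|_0+\alpha\|\psi''\|_0\lesssim\delta_\lambda .
\]
This proves the estimate for \eqref{eq:princ}. That problem is a compact perturbation of a coercive one on $V_k$, so the estimate also gives existence.

Step 5: lower-order terms. Let $\Rea\lambda\ge-q_1$ and $\lambda'=\lambda+q_1$. Substitute $e=\psi-\eta W\theta_k$ and $\lambda\eta=r-ik\psi(d)$. The full problem becomes \eqref{eq:princ} at $\lambda'$, with $r$ replaced by $r+q_1\eta$ and $\ell$ increased by
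\[
q_1m(\psi,\zeta)+\big(r-ik\psi(d)\big)m(W\theta_k,\zeta)+\eta\,a(W\theta_k,\zeta)-c(e,\zeta)-ik\gamma\eta\,\bar\zeta(d).
\]
The term in $r$ is bounded by the given data. Evaluate $\tau$ at $\lambda'$ and put $s=\alpha+|\lambda'|$, so that $s^{1/2}\le\tau\le s$. The remaining new data have norm
\[
\lesssim(\alpha+q_1)\|\psi\|_1+(\tau^{1/2}\alpha+q_1\alpha^{3/2})|\eta|\lesssim\big(s^{-1/2}+q_1/s\big)|w|_{\lambda'} .
\]
If $|k|+|\lambda|\ge C(1+q_1)$ with $C$ large, a Neumann series applies. In that range the norms at $\lambda$ and $\lambda'$ are comparable.
\end{proof}

\subsection{Nonlinearity}

\begin{proof}[Proof of Lemma \ref{lem:an}]
We use the parabolic trace theorem \cite[Chapter 4, Section 2]{LM72}: for $s=1,2$, restriction to $y=d$ is bounded as a map
\begin{equation}\label{eq:trace}
L^2(I;H^s(\Omega_j))\cap H^{s/2}(I;L^2(\Omega_j))\to L^2(I;H^{s-1/2}(\T))\cap H^{s/2-1/4}(I;L^2(\T)).
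\end{equation}
The extension $\eta\mapsto\he$ gains half a derivative. So if $\Theta$ denotes either $\psi$ or $\he$, then on each layer
\[
\Lambda\Theta\in H^1(I;H^1)\cap L^2(I;H^3)\subset C(\bar I;H^2)\cap H^{1/2}(I;H^2).
\]
Call a \emph{coefficient} any polynomial in $y$, $\he$, $\nabla\he$, $\nabla\psi$, and $1/J$.

Bulk term. Write $L^p_tL^r_y$ for mixed norms with values in the algebra $H^1(\T)$, so that $\FF=L_t^2L_y^2$. The Sobolev embedding in $y$ gives
\[
\Theta,\nabla\Theta\in L_t^\infty L_y^\infty,\qquad\nabla^2\Theta\in L_t^\infty L_y^2\cap L_t^2L_y^\infty,\qquad\partial_t\Theta\in L_t^2L_y^\infty,\qquad\nabla^3\Theta,\ \partial_t\nabla\Theta\in\FF .
\]
Near $w=0$, coefficients are analytic functions of $w$ with values in the Banach algebra $L^\infty_tL^\infty_y$, which multiplies $\FF$. By \eqref{eq:v}, $\mathbf v$ is a coefficient. Hence $f$ is a sum of coefficients times one of
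\[
1,\quad\partial_t\Theta,\quad\nabla^2\Theta,\quad\nabla^3\Theta,\quad\partial_t\nabla\Theta,\quad\nabla^2\Theta\,\nabla^2\tilde\Theta,\quad\partial_t\Theta\,\nabla^2\tilde\Theta,
\]
with $\Theta,\tilde\Theta\in\{\psi,\he\}$. Each of these is a constant, or a bounded linear or bilinear map, into $\FF$.

Interface term. Let $\mathbb M=H^{3/4}(I;H^1)\cap L^\infty(I;H^{3/2})$, which is a Banach algebra. An element of $H^{3/4}(I;H^1)$ multiplies $L^2(I;H^1)$ and $H^{3/4}(I;H^1)$, and by interpolation also $H^{1/4}(I;H^1)$. Thus $\mathbb M$ multiplies $\GG$. By \eqref{eq:trace} and $\Lambda\Theta\in C(\bar I;H^2)$, the traces of $\Theta$ and $\nabla\Theta$ lie in $\mathbb M$, and the one-sided traces of $\nabla^2\Theta$ lie in $\GG$. The term $h$ is a sum of analytic functions of the former, multiplied by $1$ or by one of the latter. This includes the curvature, since $\eta=\he|_{y=d}$. Hence $h$ is analytic with values in $\GG$.

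Locality in time and translation invariance are clear from the formulas.
\end{proof}

\subsection{Exceptional wavenumbers}

\begin{proof}[Proof of Proposition \ref{prop:rare}]
Let $k$ be exceptional and $\varphi=\varphi_k$. As in \cite{Kr26}, multiply \eqref{eq:exc} by $\bar\varphi$ and integrate over $(0,d)$. Since $\rho_1=1$,
\[
\nu_1\|E\varphi\|^2+ik\Big(\int_0^dW_1'\varphi'\bar\varphi-\int_0^dW_1\big(|\varphi'|^2+k^2|\varphi|^2\big)\Big)=0 .
\]
Because $W_1''=-8$, the imaginary part gives $\int_0^dW_1(|\varphi'|^2+k^2|\varphi|^2)=4\|\varphi\|^2>0$. If $U_1'(d)\ge0$, concavity gives $W_1\le0$ on $(0,d)$, which is a contradiction.

The real part, together with $\|E\varphi\|^2\ge2|k|^3\|\varphi'\|\|\varphi\|$, gives $2k^2\le\Rey\,\|W_1'\|_{L^\infty(0,d)}$. So only finitely many wavenumbers can be exceptional while $\Rey$ stays bounded. For each of them, the value $\varphi_k(0)$ of the Cauchy solution is an entire function of $\Rey=1/\nu_1$. At $\Rey=0$ it equals $(\sinh kd-kd\cosh kd)/(2k^3)\ne0$. Its zeros therefore have no finite accumulation point.
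\end{proof}

\begin{thebibliography}{99}
\bibitem{BT14} M. Badra and T. Takahashi, \emph{On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems}, ESAIM Control Optim. Calc. Var., 20 (2014), pp. 924--956.
\bibitem{Bea84} J. T. Beale, \emph{Large-time regularity of viscous surface waves}, Arch. Rational Mech. Anal., 84 (1984), pp. 307--352.
\bibitem{CE19} S. Chowdhury and S. Ervedoza, \emph{Open loop stabilization of incompressible Navier--Stokes equations in a 2d channel using power series expansion}, J. Math. Pures Appl., 130 (2019), pp. 301--346.
\bibitem{CC04} J.-M. Coron and E. Cr\'epeau, \emph{Exact boundary controllability of a nonlinear KdV equation with critical lengths}, J. Eur. Math. Soc., 6 (2004), pp. 367--398.
\bibitem{CRX17} J.-M. Coron, I. Rivas, and S. Xiang, \emph{Local exponential stabilization for a class of Korteweg--de Vries equations by means of time-varying feedback laws}, Anal. PDE, 10 (2017), pp. 1089--1122.
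\bibitem{Cou22} S. Court, \emph{Feedback stabilization of a two-fluid surface tension system modeling the motion of a soap bubble at low Reynolds number: The two-dimensional case}, arXiv:2205.15092, 2022.
\bibitem{Kr26} M. Krstic, \emph{Stabilization of Yih's viscosity jump interface in a channel}, arXiv:2609.22384, 2026.
\bibitem{Kr26b} M. Krstic, \emph{Fredholm backstepping with Heymann pre-feedback for linearized Navier--Stokes 2D channel}, arXiv:2609.19331, 2026.
\bibitem{KM26} M. Krstic and I. Munteanu, \emph{Fredholm backstepping for the linearized Cahn--Hilliard--Navier--Stokes channel}, arXiv:2612.07808, 2026.
\bibitem{LM72} J.-L. Lions and E. Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications}, Vol. II, Springer, 1972.
\bibitem{PS10} J. Pr\"uss and G. Simonett, \emph{On the two-phase Navier--Stokes equations with surface tension}, Interfaces Free Bound., 12 (2010), pp. 311--345.
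\bibitem{Ray10} J.-P. Raymond, \emph{Feedback stabilization of a fluid-structure model}, SIAM J. Control Optim., 48 (2010), pp. 5398--5443.
\bibitem{Yih67} C.-S. Yih, \emph{Instability due to viscosity stratification}, J. Fluid Mech., 27 (1967), pp. 337--352.
\end{thebibliography}

\end{document}
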